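# Trimmed Principal Component Analysis for Large-dimensional Factor Models: Two Moments Suffice Outside Logarithmically Many Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for factor analysis of heavy-tailed panels usually rest on extra structure, such as symmetric or elliptical errors, bounded or incoherent factors and loadings, or strong factors. We determine what is possible without it. The common component is an arbitrary $N\times T$ matrix of fixed rank $r$, and the errors are independent with mean zero and variance at most $\sigma^2$. We construct a polynomial-time estimator, Trimmed PCA, that does not use $\sigma$. Once its $O(\log(N+T))$ worst entries are discarded, its total squared error is $O_p(\sigma^2r(N+T))$. This is the minimax rate for Gaussian errors, with no logarithmic loss. For $N\asymp T$, no estimator attains this rate while discarding $o(\log(N+T))$ entries, and discarding $m$ entries leaves a minimax error of order $\sigma^2(N+T)^{1+\Theta(1/m)}$. If no entry is discarded, no estimator is even uniformly consistent. Two moments are also necessary. We deduce rates for the loading and factor spaces and a consistent estimator of the factor number, allowing weak, sparse and unbounded factors and loadings.

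## 1. Introduction

Large panels in economics and finance are commonly written as a low-rank common component plus idiosyncratic errors (Chamberlain and Rothschild, 1983). The standard estimator is principal component analysis (PCA); see Bai and Ng (2002) and Bai (2003). With independent Gaussian errors, PCA estimates *every* $N\times T$ common component of rank $r$ with total squared error $O_p(\sigma^2r(N+T))$. The factors may be weak, trending or explosive, and the loadings may be concentrated on a few series. This guarantee depends on light tails. Even for i.i.d. errors, the spectral norm of the error matrix can exceed its Gaussian order once the fourth moment is infinite (Bai, Silverstein and Yin, 1988).

Robust methods weaken the tail condition and add structure elsewhere. He et al. (2022) and Cen, Yan and Cho (2026) assume elliptical distributions. Chen, Dolado and Gonzalo (2021) estimate conditional quantiles rather than means. He, Li, Liu and Zhou (2023) obtain the PCA rate for the mean factor model under second moments by minimizing an element-wise Huber loss. Their theorem requires independent errors with symmetric densities, strong factors and a compact parameter space, and it concerns a global minimizer that their algorithm is not shown to find. Barigozzi, Cho and Maeng (2024) allow dependence and $2+2\epsilon$ moments, at a rate that in general deteriorates as $\epsilon\to0$.

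The literature on low-rank matrices is similar. The bounds of Minsker (2018) and d'Orsi et al. (2021) grow with the largest entry of the signal, and Ding, Hopkins and Steurer (2020) treat delocalized rank-one signals. Closest to our setting is Wang and Fan (2022), who obtain the Gaussian rate for skewed errors with two moments. They assume incoherence, a controlled condition number, and a signal that exceeds the noise level by a logarithmic factor.

The work of He, Li, Liu and Zhou therefore leaves a basic question: do two moments, and nothing else, give the full Gaussian guarantee? We show that they do, except on a logarithmic number of the $NT$ entries, and that this exception is unavoidable. Some row of the error matrix may contain of order $\log N$ unusually large entries. These form a rank-one matrix and cannot be distinguished from a factor. Our main result says that, up to constants, nothing worse can happen.

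Our contributions are as follows. First, we give a computable criterion whose value bounds the error of any rank-$r$ fit outside $O(\log(N+T))$ entries. Second, we give a polynomial-time algorithm that makes this criterion small for every common component. Third, we prove that the rate, the order of the number of excluded entries, and the moment condition are optimal. Finally, we estimate the loading space, the factor space and the factor number. In particular, we recover the rate of He, Li, Liu and Zhou with no symmetry, density or compactness assumption.

Several ideas come from earlier work. Giving up part of a matrix in place of assuming incoherence appears in the partial matrix completion of Kelner et al. (2023), where a fraction of the rows and columns is given up. Restoring the spectral norm of a random matrix by local changes is studied by Feige and Ofek (2005), Le, Levina and Vershynin (2017), Rebrova and Vershynin (2018), and Jain, Sah and Sawhney (2020). We need a version that holds simultaneously for all deletions of $O(N+T)$ entries, and for non-identical distributions (Lemma A.1). Its proof follows the light and heavy pairs method of Friedman, Kahn and Szemerédi (1989), with a direction-dependent truncation in the spirit of Catoni and Giulini (2017). We also use maximal-volume bases (Goreinov and Tyrtyshnikov, 2001) and the counting argument of Kővári, Sós and Turán (1954).

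Section 2 presents the method, Section 3 the theory, and Section 4 its limitations. All proofs are in the Appendix.

We close with notation. Put $n=N+T\ge3$ and $\ell=\log n$. A *cell* is a pair $(i,t)$, a *line* is a row or a column, and a *block* is a product set $I\times J$ of cells. For a set $S$ of cells, $A_S$ is the matrix $A$ with the entries outside $S$ set to zero. The submatrix with rows $I$ and columns $J$ is $A_{I,J}$. We write $\|A\|$, $\|A\|_F$ and $s_j(A)$ for the spectral norm, Frobenius norm and $j$th singular value, and $\nu(A)$ for the largest Euclidean norm of a line of $A$. Let
$$\|A\|_{(k)}=\Big(\sum_{j\le k}s_j(A)^2\Big)^{1/2}=\sup\{\langle A,W\rangle:\ \operatorname{rank}W\le k,\ \|W\|_F\le1\}.$$
This norm is at most $\min\{\|A\|_F,\sqrt k\|A\|\}$ and equals $\|A\|_F$ if $\operatorname{rank}A\le k$. It does not increase under restriction to a block, and $\|A\|_{(2k)}\le\sqrt2\|A\|_{(k)}$. Our loss is the squared error with the $m$ worst entries discarded:
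$$\mathcal L_m(A)=\min_{|S|\le m}\|A_{S^c}\|_F^2 .$$
The letters $C,C_0,C_1$ denote absolute constants, and $C$ may change from line to line.

## 2. Methodology

Section 2.1 introduces the criterion, and Section 2.2 constructs the fits over which it is minimized.

### 2.1 A Trimmed Residual Criterion

We observe
$$Y_{it}=l_i^\top f_t+\epsilon_{it},\quad i\le N,\ t\le T,\qquad\text{that is,}\qquad Y=X+E,\quad X=LF^\top ,$$
with $l_i,f_t\in\mathbb R^r$. Clipping a skewed error at level $\tau$ can shift its mean by order $\sigma^2/\tau$. For $N\asymp T$, this suggests altering only errors of size about $\sigma\sqrt n$ or more, of which there are $O(n)$. We therefore let a fit ignore $O(n)$ cells, provided that they are scattered as independent outliers would be.

Fix an integer $1\le d\le\lceil\ell\rceil$, with default $d=\lceil\ell\rceil$. A set $\Omega$ of cells is *sparse* if it has at most $d$ cells in each line and contains no $2\times3$ or $3\times2$ block. It is *admissible* if in addition $|\Omega|\le4n$. For $Z$ of rank at most $r$ and admissible $\Omega$, define
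$$\rho(Z,\Omega)=\|(Y-Z)_{\Omega^c}\|_{(r)} .$$
Thus $\rho^2$ is the sum of squares that $r$ further principal components would explain in the trimmed residuals.

### 2.2 The Trimmed PCA Algorithm

Since $X$ is unbounded, the size of $Y_{it}$ does not reveal the size of $\epsilon_{it}$. We first predict each cell from a few rows and columns.

A *cross* is a pair $(K,J)$ of a row set and a column set, each of size at most $r$ and possibly empty. It predicts cell $(i,t)$ by $Y_{i,J}\hat c_t$, where
$$\hat c_t\in\arg\min_{\|c\|_\infty\le1}\|Y_{K,t}-Y_{K,J}\,c\|_\infty .$$
A *frame* consists of five crosses with disjoint row sets and disjoint column sets. Its *pilot* $\bar X$ equals $Y$ on the lines of the frame. In every other cell it equals the median of the five predictions.

Let $\tilde\epsilon_{it}=Y_{it}-\bar X_{it}$. Given a trial scale $v>0$, call a cell *suspect* if $|\tilde\epsilon_{it}|>2v\sqrt{n/\ell}$. In each line separately, select suspects in decreasing order of $|\tilde\epsilon_{it}|$ until the squared residuals of the unselected suspects sum to at most $16v^2n$. Let $\Omega(v)$ be the set of cells selected in at least one line. All ties are broken by fixed rules.

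> **Algorithm 1. Trimmed PCA (TPCA)**
>
> **Input:** the data $Y$ and the integers $r,d$. **Output:** a fit $\hat X$ and its criterion value $\hat\rho$.
>
> 1. For every frame, compute its pilot $\bar X$ and all distinct sets $\Omega(v)$, $v>0$.
> 2. For each such set $\Omega$ that is admissible, let $Z$ be a best rank-$r$ approximation of $Y_{\Omega^c}+\bar X_\Omega$ in Frobenius norm.
> 3. Return the $Z$ with the smallest $\rho(Z,\Omega)$, together with that value.

The list in step 2 is nonempty, because $\Omega(v)$ is empty for large $v$. The set $\Omega(v)$ changes only when $4v^2n/\ell$ passes a squared residual, or $16v^2n$ passes a sum of consecutive sorted squared residuals of a line. Hence the algorithm solves $n^{10r+O(1)}$ small linear programs and singular value decompositions.

We estimate the loading and factor spaces by the spans of the $r$ leading left and right singular vectors of $\hat X$. Their orthogonal projectors are $\hat P_L$ and $\hat P_F$.

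## 3. Theoretical Properties

Section 3.1 states the assumptions. Section 3.2 gives upper and lower bounds for the common component. Sections 3.3 and 3.4 treat the loading and factor spaces and the factor number.

### 3.1 Technical Assumptions

**Assumption 1.** The matrix $X$ has rank at most $r$, where $1\le r\le\min\{N,T\}$.

**Assumption 2.** The errors $\epsilon_{it}$ are independent, with $\mathbb E\epsilon_{it}=0$ and $\mathbb E\epsilon_{it}^2\le\sigma^2$.

We treat $X$ as nonrandom. For random factors and loadings, Assumption 2 and the results are read conditionally on $X$, so their distribution is unrestricted. The errors may be skewed or discrete, and their laws may depend on $i,t,N,T$ and $X$.

### 3.2 Minimax rates for the common component

Let $\kappa_r=C_0r^{48}$, where $C_0$ is a large absolute integer. We have not tried to optimize the exponent.

**Theorem 3.1.** *Under Assumptions 1–2, with probability at least $1-C\ell^6/n$, every matrix $Z$ of rank at most $r$ and every admissible $\Omega$ satisfy*
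$$\mathcal L_{\kappa_rd}(Z-X)\le C\big\{\rho(Z,\Omega)^2+\sigma^2r\,n^{1+4/d}\big\}.$$

The bound is simultaneous, so it also applies to fits obtained by other methods, such as iterative Huber regression. The next theorem shows that TPCA finds a good fit for every $X$.

**Theorem 3.2.** *Under Assumptions 1–2, for every $\delta\in(0,1)$, with probability at least $1-\delta-Cr^{10}\ell^6/n$,*
$$\hat\rho^{\,2}+\mathcal L_{\kappa_rd}(\hat X-X)\le C\delta^{-1}\sigma^2r\,n^{1+4/d}.$$
*In particular, for $d=\lceil\ell\rceil$ and $m=\kappa_r\lceil\log(N+T)\rceil$, with the same probability,*
$$\mathcal L_m(\hat X-X)\le C\delta^{-1}\sigma^2r(N+T).$$

The constants do not depend on $X$. For the lower bounds we may assume $N\le T$, by transposition.

**Theorem 3.3.** *Let $r\le N\le T$, and let $\tilde X$ be any estimator.*

*(i) If $m\le rT/20$ and the errors are i.i.d. $\mathcal N(0,\sigma^2)$, then for some $X$ of rank at most $r$,*
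$$\mathbb P\{\mathcal L_m(\tilde X-X)\ge\sigma^2rT/20\}\ge1-e^{-rT/200}.$$

*(ii) If $m\ge0$ and $4m+1\le T$, then for some i.i.d. errors with mean zero and variance $\sigma^2$, and some $X$ of rank at most one,*
$$\mathbb P\Big\{\mathcal L_m(\tilde X-X)\ge\frac{\sigma^2T}{16}\Big[\Big(1+\frac N9\Big)^{1/(4m+1)}-1\Big]\Big\}\ge\frac5{12}.$$

*(iii) If $1<p<2$, $N=T$ and $m\le N^2/20$, then for some independent mean-zero errors with $\mathbb E|\epsilon_{it}|^p\le1$, and some rank-one $X$ whose entries have a common modulus at most one,*
$$\mathbb P\{\mathcal L_m(\tilde X-X)\ge N^{2/p}/80\}\ge1-e^{-N/200}.$$

Part (i) shows that the rate is optimal, and part (iii) that it fails below two moments. Part (ii) with $m=0$ gives $\|\tilde X-X\|_F^2/(NT)\ge\sigma^2/144$ with probability at least $5/12$. So no estimator is uniformly consistent in mean squared error.

For $m\ge\kappa_r$, take $d=\min\{\lfloor m/\kappa_r\rfloor,\lceil\ell\rceil\}$ in Theorem 3.2. Then $n^{4/d}\le\max\{n^{8\kappa_r/m},e^4\}$, and parts (i) and (ii) of Theorem 3.3 give the following.

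**Corollary 3.1.** *Fix $r$, and let $N,T\to\infty$ with $\log N\asymp\log T$. Some estimator satisfies $\mathcal L_m(\tilde X-X)=O_p(\sigma^2n)$ uniformly under Assumptions 1–2 if and only if*
$$\liminf\ m/\log n>0 .$$
*If moreover $N\asymp T$ and $\kappa_r\le m\le\kappa_r\lceil\ell\rceil$, the minimax order in probability of $\mathcal L_m$ lies between $\sigma^2n^{1+1/(4m+1)}$ and $\sigma^2n^{1+8\kappa_r/m}$.*

### 3.3 Convergence rates for the loading and factor spaces

In this subsection and the next, $r=\operatorname{rank}X$ is fixed, $n\to\infty$, $d=\lceil\ell\rceil$ and $m=\kappa_rd$. Let $X=U\Sigma V^\top$ be a thin singular value decomposition, and put $P_L=UU^\top$ and $P_F=VV^\top$. Let $\lambda_L$ be the smallest value of $s_r$ that can be reached by setting at most $m$ columns of $X$ to zero. Define $\lambda_F$ in the same way with rows.

**Theorem 3.4.** *Suppose that Assumptions 1–2 hold.*

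*(a) Whenever the denominators are positive,*
$$\|\hat P_L-P_L\|_F^2=O_p\Big(\frac{\sigma^2n}{\lambda_L^2}\Big),\qquad\|\hat P_F-P_F\|_F^2=O_p\Big(\frac{\sigma^2n}{\lambda_F^2}\Big).$$

*(b) Suppose that every submatrix formed by at most $m$ rows of $U$, or of $V$, has spectral norm at most $1/2$, and that $s_r(X)/(\sigma\sqrt n)\to\infty$. Then no entry needs to be discarded:*
$$\frac1{NT}\|\hat X-X\|_F^2=O_p\Big(\frac{\sigma^2}{\min\{N,T\}}\Big).$$

For bounded strong factors and loadings with $\min\{N,T\}/\log n\to\infty$ and $\sigma$ fixed, both parts give the rate $1/\min\{N,T\}$ of He, Li, Liu and Zhou (2023). Part (a) also covers weak loadings, however sparse. With the same factors and $s_r(L)^2\asymp N^\alpha$, we have $\lambda_L^2\asymp N^\alpha T$. Unbounded factors can improve the rate: a single trend $f_t=t$ with strong loadings gives $\lambda_L^2\asymp NT^3$.

Part (b) allows leverage scores as large as $1/(4m)$. For fully observed data, it removes the condition number and the logarithmic factor from the signal requirement of Wang and Fan (2022). Their algorithm is much faster and also handles missing entries.

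### 3.4 Estimation of the factor number and its consistency

Let $\hat\rho_k$ be the criterion value returned by Algorithm 1 with $k$ in place of $r$. For a threshold $b_n$, put $\hat r=\min\{k\ge1:\hat\rho_k\le b_n\}$.

**Theorem 3.5.** *Under Assumptions 1–2, if $b_n/(\sigma\sqrt n)\to\infty$ and $\max\{\lambda_L,\lambda_F\}/b_n\to\infty$, then $\mathbb P(\hat r=r)\to1$.*

Thus the factor strength may exceed $\sigma\sqrt n$, the order of the spectral norm of a Gaussian error matrix, by an arbitrarily slowly diverging factor.

## 4. Conclusions and Discussions

For independent errors, two moments give the Gaussian rate for every low-rank common component outside a logarithmic number of entries. Conditions on the factors and loadings are needed only to recover those remaining entries and to identify the loading and factor spaces.

The results are theoretical, and we report no numerical experiments. Algorithm 1 is polynomial for fixed $r$, but enumerating all frames is impractical. By Theorem 3.1, a heuristic search over fewer frames still yields a valid error bound in terms of the criterion value it reaches. We have not treated dependent errors or limiting distributions. The exact constant in the exponent of Corollary 3.1 also remains open.

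## References

Bai, J., 2003. Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

Bai, J., Ng, S., 2002. Determining the number of factors in approximate factor models. *Econometrica* 70, 191–221.

Bai, Z.D., Silverstein, J.W., Yin, Y.Q., 1988. A note on the largest eigenvalue of a large dimensional sample covariance matrix. *J. Multivariate Anal.* 26, 166–168.

Barigozzi, M., Cho, H., Maeng, H., 2024. Tail-robust factor modelling of vector and tensor time series in high dimensions. arXiv:2407.09390.

Catoni, O., Giulini, I., 2017. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

Cen, Z., Yan, H., Cho, H., 2026. Divide-and-conquer is tail- and anomaly-robust: factor model estimation without moment constraints. arXiv:2611.10358.

Chamberlain, G., Rothschild, M., 1983. Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51, 1281–1304.

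Chen, L., Dolado, J.J., Gonzalo, J., 2021. Quantile factor models. *Econometrica* 89, 875–910.

Ding, J., Hopkins, S.B., Steurer, D., 2020. Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. *NeurIPS*.

d'Orsi, T., Liu, C.-H., Nasser, R., Novikov, G., Steurer, D., Tiegel, S., 2021. Consistent estimation for PCA and sparse regression with oblivious outliers. arXiv:2111.02966.

Feige, U., Ofek, E., 2005. Spectral techniques applied to sparse random graphs. *Random Structures Algorithms* 27, 251–275.

Friedman, J., Kahn, J., Szemerédi, E., 1989. On the second eigenvalue in random regular graphs. *STOC*.

Goreinov, S.A., Tyrtyshnikov, E.E., 2001. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* 280, 47–51.

He, Y., Kong, X., Yu, L., Zhang, X., 2022. Large-dimensional factor analysis without moment constraints. *J. Bus. Econom. Statist.* 40, 302–312.

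He, Y., Li, L., Liu, D., Zhou, W.-X., 2023. Huber principal component analysis for large-dimensional factor models. arXiv:2303.02817.

Jain, V., Sah, A., Sawhney, M., 2020. Optimal and algorithmic norm regularization of random matrices. arXiv:2012.00175.

Kelner, J., Li, J., Liu, A., Sidford, A., Tian, K., 2023. Matrix completion in almost-verification time. *FOCS*.

Kővári, T., Sós, V.T., Turán, P., 1954. On a problem of K. Zarankiewicz. *Colloq. Math.* 3, 50–57.

Le, C.M., Levina, E., Vershynin, R., 2017. Concentration and regularization of random graphs. *Random Structures Algorithms* 51, 538–561.

Minsker, S., 2018. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Ann. Statist.* 46, 2871–2903.

Rebrova, E., Vershynin, R., 2018. Norms of random matrices: local and global problems. *Adv. Math.* 324, 40–83.

Wang, B., Fan, J., 2022. Robust matrix completion with heavy-tailed noise. arXiv:2206.04276.

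# APPENDIX

In Appendices A and B we rescale so that $\sigma n^{2/d}=1$. Then $\mathbb E\epsilon_{it}^2\le n^{-4/d}\le1$, and the target rate is $rn$. Put
$$\tau=\sqrt{n/\ell},\qquad\Omega_0=\{(i,t):|\epsilon_{it}|>\tau\}.$$
We use Chernoff's bound in the following form. If $\xi$ is a sum of independent $[0,1]$-valued variables, then for $\theta,u\ge0$,
$$\mathbb Ee^{\theta\xi}\le\exp\{(e^\theta-1)\mathbb E\xi\},\qquad\mathbb P(\xi>2\mathbb E\xi+u)\le e^{-u}.\tag{1}$$

## A. Proof of Theorem 3.1

Work on the events of Lemmas A.1 and A.2. The rest of the argument is deterministic. Fix $Z$ and $\Omega$, and put
$$\Delta=Z-X,\quad R=(E-\Delta)_{\Omega^c},\quad\rho=\|R\|_{(r)},\quad\Gamma=\Omega\cup\Omega_0,\quad\Lambda=\sqrt n+\rho/\sqrt r .$$
Then $\operatorname{rank}\Delta\le2r$, and $\Gamma$ is a union of two sparse sets.

*Step 1: an inequality on blocks.* Any $r$ rows of $R$ have Frobenius norm at most $\rho$. Hence fewer than $r$ rows of $R$ have norm above $\rho/\sqrt r$, and likewise for columns. Delete these lines and call the remaining block $B_0$. We claim that, for some $C_1\ge1$,
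$$\|\Delta_B\|_F\le C_1\sqrt r\,\big(\Lambda+\|\Delta_{B\cap\Gamma}\|_F\big)\tag{2}$$
for every block $B$ that is contained in $B_0$ or is disjoint from $\Gamma$.

Indeed, $E_{B\setminus\Omega}=E_{B\setminus\Gamma}+(R+\Delta)_{(B\cap\Omega_0)\setminus\Omega}$. In either case Lemma A.2 gives
$$\nu(E_{B\setminus\Omega})\le\sqrt{5n}+\rho/\sqrt r+\|\Delta_{B\cap\Gamma}\|_F .$$
Since $|\Omega|\le4n$, Lemma A.1 yields $\|E_{B\setminus\Omega}\|\le C(\Lambda+\|\Delta_{B\cap\Gamma}\|_F)$. The matrix $\Delta_B=E_{B\setminus\Omega}-R_B+\Delta_{B\cap\Omega}$ has rank at most $2r$, so
$$\|\Delta_B\|_F=\|\Delta_B\|_{(2r)}\le\sqrt{2r}\,\|E_{B\setminus\Omega}\|+\sqrt2\rho+\|\Delta_{B\cap\Gamma}\|_F .$$
This proves (2).

*Step 2: bounding the lines of $\Delta$.* Outside $\Gamma$ we have $\Delta=E-R$. Therefore
$$\nu(\Delta_{\Gamma^c})\le\sqrt{5n}+\rho\le3\sqrt r\Lambda .$$
Lemma A.3 applied to $\Delta$ gives three disjoint row sets $K_1,K_2,K_3$, whose union $K$ has size at most $6r$. Call a column *crowded* if at least three of its cells in the rows $K$ belong to $\Gamma$. Two of these cells lie in the same one of $\Omega$ and $\Omega_0$. In each of these two sets, a pair of rows shares at most two columns. So there are at most $4\binom{6r}2$ crowded columns.

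If column $t$ is not crowded, some $K_k\times\{t\}$ is disjoint from $\Gamma$. For $i\notin K$, Lemma A.3 and the Cauchy–Schwarz inequality give
$$\Delta_{it}^2\le2r\sum_{j\in K_k}\Delta_{jt}^2\le2r\sum_{j\in K}(\Delta_{\Gamma^c})_{jt}^2 .$$
The sum of the right side over the uncrowded columns is at most $12r^2\cdot9r\Lambda^2$. Delete the rows $K$ and the crowded columns, and repeat the argument with rows and columns exchanged. We obtain a block $B_1\subset B_0$, missing at most $Cr^2$ lines in all, such that $D=\Delta_{B_1}$ satisfies
$$\nu(D)\le11r^{3/2}\Lambda.\tag{3}$$

*Step 3: removing the contribution of $\Gamma$.* For $\theta\in(0,1]$, Lemma A.4 gives a block $B(\theta)\subset B_1$, missing at most $1024r^4\theta^{-4}$ further lines, with $\|\Delta_{B(\theta)\cap\Gamma}\|_F\le\theta\|D\|_F$. By (2),
$$\|\Delta_{B(\theta)}\|_F\le C_1\sqrt r\,(\Lambda+\theta\|D\|_F).\tag{4}$$
First take $\theta=1/(2C_1\sqrt r)$, and bound each of the further deleted lines by (3). This gives
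$$\|D\|_F\le C_1\sqrt r\Lambda+\tfrac12\|D\|_F+32r^2\theta^{-2}\cdot11r^{3/2}\Lambda ,$$
so $\|D\|_F\le Cr^5\Lambda$. Now take $\theta=r^{-5}$ in (4). The block $B_2=B(r^{-5})$ satisfies $\|\Delta_{B_2}\|_F\le C\sqrt r\Lambda$. Write $B_2=I^c\times J^c$, where $|I|+|J|\le Cr^{24}$.

*Step 4: the deleted lines.* Let $J'$ be the set of columns having a cell of $\Gamma$ in a row of $I$. Let $I'$ be the set of rows having a cell of $\Gamma$ in a column of $J$. Then $|J'|\le2d|I|$ and $|I'|\le2d|J|$.

The blocks $I\times(J')^c$ and $(I')^c\times J$ are disjoint from $\Gamma$. By (2), $\Delta$ has Frobenius norm at most $C_1\sqrt r\Lambda$ on each of them. Together with $B_2$, they cover every cell outside
$$S=(I\times J')\cup(I'\times J),\qquad|S|\le2d(|I|^2+|J|^2)\le\kappa_rd .$$
Hence $\mathcal L_{\kappa_rd}(\Delta)\le Cr\Lambda^2\le C(\rho^2+rn)$. ∎

### A.1 Complementary Lemmas for Theorem 3.1

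**Lemma A.1.** *Let $E$ have independent mean-zero entries of variance at most one. With probability at least $1-C/n$, every block $B$ and every set $\Omega$ of cells satisfy*
$$\|E_{B\setminus\Omega}\|\le C\Big(\sqrt n+\frac{|\Omega|}{\sqrt n}+\nu(E_{B\setminus\Omega})\Big).$$

**Proof.** Pad $E$ with zeros to size $n\times n$.

*Discretization.* Let $\mathcal X$ be the set of $x\in\mathbb R^n$ with $\|x\|_2\le2$ whose nonzero coordinates have the form $\pm2^j/\sqrt n$, with $j\ge0$ an integer. We call $j$ the level of the coordinate.

Given a unit vector $u$, round each coordinate of $2u$ toward zero to an allowed value. The result $x\in\mathcal X$ is supported within the support of $u$, and $\|2u-x\|_2^2\le\sum_i(u_i^2+1/n)=2$. So $\|u-x/2\|_2\le2^{-1/2}$. The usual net argument, applied on each side in turn, shows that any $A$ supported on $I\times J$ satisfies
$$\|A\|\le3\max\{x^\top Ay:\ x,y\in\mathcal X,\ \operatorname{supp}x\subset I,\ \operatorname{supp}y\subset J\}.\tag{5}$$

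Let $n_j(x)$ count the coordinates of level $j$, so that $\sum_j4^jn_j(x)\le4n$. For $k\ge0$ put
$$h_k(x)=n8^{-k}+\sum_{j\ge k}(j+1)n_j(x).$$
The sequence $(j+1)4^{-j}$ decreases, and $\sum_{k\le j}4^k/(k+1)\le C4^j/(j+1)$. Hence
$$h_k(x)\le5n(k+1)4^{-k},\qquad\sum_{k\ge0}\frac{4^kh_k(x)}{k+1}\le Cn.\tag{6}$$
Let $\mathcal X_k$ consist of the vectors in $\mathcal X$ with no coordinate of level below $k$. Then
$$\sum_{x\in\mathcal X_k}e^{-3h_k(x)}\le e^{-3n8^{-k}}\Big(1+2\sum_{j\ge k}e^{-3(j+1)}\Big)^n\le1.\tag{7}$$
In particular, (6) and (7) with $k=0$ give $|\mathcal X|\le e^{15n}$.

*Light cells.* Fix $x,y\in\mathcal X$ and put $\xi_{it}=\epsilon_{it}x_iy_t$, so that $\sum\mathbb E\xi_{it}^2\le16$. Call a cell *light* if $|\xi_{it}|\le n^{-1/2}$, and *heavy* otherwise. Since $\mathbb E\xi_{it}=0$,
$$\Big|\mathbb E\sum_{\rm light}\xi_{it}\Big|=\Big|\mathbb E\sum_{\rm heavy}\xi_{it}\Big|\le\sqrt n\sum\mathbb E\xi_{it}^2\le16\sqrt n .$$
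Bernstein's inequality gives $|\sum_{\rm light}\xi_{it}|\le C\sqrt n$ outside an event of probability $e^{-31n}$. So this bound holds for all $x,y\in\mathcal X$ with probability at least $1-e^{-n}$.

*Heavy cells at one level.* Fix $k$ and $x,y\in\mathcal X_k$ with $n_k(y)\ge1$, and put $h=h_k(x)+h_k(y)$. Summing over all $i$ and all $t$ at which $y$ has level $k$, define
$$S_k=\sum|\epsilon_{it}x_i|\,\mathbf 1\{2^{-k}<|\epsilon_{it}x_i|\le2^{k/2}\},\qquad Q_k=\sum\mathbf 1\{|\epsilon_{it}x_i|>2^{k/2}\}.$$
The variance bound gives $\mathbb ES_k\le4\cdot2^kn_k(y)$ and $\mathbb EQ_k\le4\cdot2^{-k}n_k(y)$.

Put $u=3h+2\ell$. Since $h\ge n8^{-k}+k+1\ge\ell/3$, we have $u\le9h$. Apply the second part of (1) to $2^{-k/2}S_k$. Apply the first part to $Q_k$ with $\theta=(k+1)\log2$, which gives $\mathbb Ee^{\theta Q_k}\le e^{8n_k(y)}\le e^{8h}$. Outside an event of probability $2e^{-u}$ we obtain
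$$S_k\le8\cdot2^kn_k(y)+9\cdot2^{k/2}h,\qquad Q_k\le\frac{Ch}{k+1}.\tag{8}$$
By (7), these probabilities sum over $x,y$ to at most $2n^{-2}$. There are $O(\ell)$ levels. Thus, with probability at least $1-C/n$, (8) holds for all $k,x,y$, both for $E$ and for $E^\top$.

*Conclusion.* Let $A=E_{B\setminus\Omega}$, and take $x,y$ as in (5) with $I\times J=B$. The light cells contribute at most $C\sqrt n+|\Omega|/\sqrt n$ to $x^\top Ay$.

Consider the heavy cells with $|x_i|\ge|y_t|$, grouped by the level $k$ of $y_t$. They satisfy $|\epsilon_{it}x_i|>2^{-k}$. Apply (8) to the parts of $x$ and $y$ of level at least $k$. By (6), the cells counted in the sums $S_k$ contribute at most
$$\sum_k\frac{2^kS_k}{\sqrt n}\le\frac C{\sqrt n}\sum_k\big\{4^kn_k(y)+n(k+1)2^{-k/2}\big\}\le C\sqrt n .$$
By Cauchy–Schwarz and (6), the cells counted in the $Q_k$ contribute at most
$$\Big(\sum_{i,t}A_{it}^2x_i^2\Big)^{1/2}\Big(\sum_k\frac{4^kQ_k}n\Big)^{1/2}\le C\nu(A).$$
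The heavy cells with $|x_i|<|y_t|$ are handled by transposition. Now (5) completes the proof. ∎

**Lemma A.2.** *With probability at least $1-C\ell^6/n$, the set $\Omega_0$ is sparse and $\nu(E_{\Omega_0^c})^2\le5n$.*

**Proof.** Each cell belongs to $\Omega_0$ independently, with probability at most $n^{-4/d}\ell/n$. A given line contains $d$ such cells with probability at most $(e\ell/d)^dn^{-4}\le n^{-3}$, since $(e\ell/d)^d\le e^\ell$. There are at most $n^5$ blocks of shape $2\times3$ or $3\times2$, and each lies in $\Omega_0$ with probability at most $(\ell/n)^6$. By (1), a given line of $E_{\Omega_0^c}$ has squared norm above $2n+3\ell\tau^2=5n$ with probability at most $n^{-3}$. A union bound finishes the proof. ∎

**Lemma A.3.** *Let $A$ have rank at most $q$, and let $k\ge1$. There are disjoint row sets $K_1,\dots,K_k$, each of size at most $q$, with the following property. For each $j$, every row outside $K_1\cup\dots\cup K_k$ is a linear combination of the rows in $K_j$ with coefficients in $[-1,1]$.*

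**Proof.** Among the rows outside $K_1\cup\dots\cup K_{j-1}$, let $K_j$ index a basis of their span with maximal volume. Take $K_j$ empty if the span is zero. By Cramer's rule, each coefficient of a remaining row in this basis has absolute value equal to a ratio of volumes, which is at most one. ∎

**Lemma A.4.** *Let $D$ have rank at most $2r$, let $\Gamma$ be a union of two sparse sets, and let $\theta\in(0,1]$. Deleting at most $1024r^4\theta^{-4}$ lines leaves a block $B$ with $\|D_{B\cap\Gamma}\|_F\le\theta\|D\|$.*

**Proof.** Put $q=2r$ and $\gamma=\theta^4/(256r^3)$. Let $a_i$ and $b_t$ be the squared row norms of the left and right singular vector matrices in a thin decomposition of $D$. Then $\sum a_i\le q$, $\sum b_t\le q$ and $D_{it}^2\le\|D\|^2a_ib_t$.

Delete the lines with $a_i>\gamma$ or $b_t>\gamma$, and reset their weights to zero. There are at most $2q/\gamma=1024r^4\theta^{-4}$ of them. For a sparse set $G$, Cauchy–Schwarz gives
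$$\Big(\sum_{(i,t)\in G}a_ib_t\Big)^2\le q\sum_{i,j}a_ia_j\sum_{t:\,(i,t),(j,t)\in G}b_t .$$
The inner sum is at most $2\gamma$ if $i\ne j$, and at most $q$ if $i=j$. Since $\sum a_i^2\le q\gamma$, the right side is at most $3q^3\gamma$. Therefore
$$\|D_{B\cap\Gamma}\|_F^2\le2(3q^3\gamma)^{1/2}\|D\|^2\le\theta^2\|D\|^2 .\qquad∎$$

## B. Proof of Theorem 3.2

By Theorem 3.1, it suffices to exhibit one pair on the algorithm's list with a small criterion value.

Apply Lemma A.3 with $k=5$ to $X$ and to $X^\top$. The resulting sets form a nonrandom frame $(K_j,J_j)_{j\le5}$. Let $\bar X$ be its pilot, and let $B_*$ be the block of cells outside its lines. Take $v=1$ and $\Omega=\Omega(1)$. Work on the events of Lemmas A.1, A.2, B.1 and B.2.

*Admissibility.* All suspects lie in $B_*$, where $|\tilde\epsilon_{it}-\epsilon_{it}|\le\sqrt n/\ell\le\tau$ by Lemma B.1. A suspect has $|\tilde\epsilon_{it}|>2\tau$, and therefore
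$$|\epsilon_{it}|>\tau,\qquad|\tilde\epsilon_{it}|\le2|\epsilon_{it}|,\qquad|\epsilon_{it}|\le\tfrac32|\tilde\epsilon_{it}|.\tag{9}$$
In particular $\Omega\subset\Omega_0$, so $\Omega$ is sparse.

Suppose that a line selects $k\ge1$ cells, and let $a_1\ge a_2\ge\cdots$ be the squared residuals of its suspects. Then $\sum_{j\ge k}a_j>16n$, and it follows that
$$\sum_j\min\{a_j,16n/k\}\ge16n .$$
Indeed, the first $k$ terms suffice if $a_k\ge16n/k$, and the terms with $j\ge k$ suffice otherwise. By (9), the line satisfies $\sum\min\{\epsilon_{it}^2,4n/k\}\ge4n$. Lemma B.2 now gives $|\Omega|\le4n$, so $\Omega$ is admissible.

*The fit.* We bound the squared norm of a line of $E_{B_*\setminus\Omega}$ in three parts.

- Cells outside $\Omega_0$ contribute at most $5n$.
- Cells of $\Omega_0$ that are not suspects contribute at most $d(3\tau)^2\le18n$.
- The remaining suspects contribute at most $\frac94\cdot16n=36n$, by (9).

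Lemma A.1 therefore gives $\|E_{B_*\setminus\Omega}\|\le C\sqrt n$. The matrix $(\bar X-X)_\Omega$ has at most $d$ nonzero entries per line, each of size at most $\sqrt n/\ell$. Its spectral norm is thus at most $d\sqrt n/\ell\le2\sqrt n$.

Put $W=\|E_{B_*^c}\|_F^2$. The frame is nonrandom, so $\mathbb EW\le5rn$, and $W\le5rn/\delta$ with probability at least $1-\delta$. The error in the imputed data is
$$H=Y_{\Omega^c}+\bar X_\Omega-X=E_{B_*\setminus\Omega}+E_{B_*^c}+(\bar X-X)_\Omega ,$$
and it satisfies $\|H\|_{(2r)}\le C\sqrt{rn}+\sqrt W$. Let $Z$ be the fit in step 2 of the algorithm. From $\|Z-X-H\|_F\le\|H\|_F$ we get
$$\|Z-X\|_F^2\le2\langle H,Z-X\rangle\le2\|H\|_{(2r)}\|Z-X\|_F .$$
Hence
$$\hat\rho\le\rho(Z,\Omega)\le\|E_{\Omega^c}\|_{(r)}+\|Z-X\|_F\le C(\sqrt{rn}+\sqrt W)\le C\sqrt{rn/\delta}.$$
Theorem 3.1 gives the bound on the loss. Finally, $n^{4/d}\le e^4$ when $d=\lceil\ell\rceil$. ∎

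### B.1 Complementary Lemmas for Theorem 3.2

**Lemma B.1.** *For the frame above, with probability at least $1-Cr^{10}\ell^4/n$, we have $|\bar X_{it}-X_{it}|\le\sqrt n/\ell$ for all $(i,t)\in B_*$.*

**Proof.** Put $w=\sqrt n/(5r^2\ell)$, and call a cell *bad* if $|\epsilon_{it}|>w$. Let $K=\bigcup K_j$ and $J=\bigcup J_j$. Outside an event of probability at most $25r^2(w^{-2}+nw^{-4})\le Cr^{10}\ell^4/n$, the following hold:

- the block $K\times J$ has no bad cell;
- no row has two bad cells in the columns $J$;
- no column has two bad cells in the rows $K$.

Fix $(i,t)\in B_*$. For at least three indices $j$, none of $K_j\times J_j$, $K_j\times\{t\}$ and $\{i\}\times J_j$ contains a bad cell. Fix such a $j$.

By Lemma A.3, column $t$ of $X$ equals $X_{\cdot,J_j}c$ with $\|c\|_\infty\le1$. The objective defining $\hat c_t$ is at most $(r+1)w$ at this $c$, and hence also at $\hat c_t$. Consequently
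$$\|X_{K_j,t}-X_{K_j,J_j}\hat c_t\|_\infty\le2(r+1)w .$$
Row $i$ of $X$ equals $a^\top X_{K_j,\cdot}$ with $\|a\|_\infty\le1$. Therefore
$$|X_{it}-Y_{i,J_j}\hat c_t|\le2r(r+1)w+rw\le5r^2w=\sqrt n/\ell .$$
At least three of the five predictions satisfy this bound, so their median does too. ∎

**Lemma B.2.** *For each line, let $M$ be the largest $k\ge1$ such that $\sum\min\{\epsilon_{it}^2,4n/k\}\ge4n$, the sum being over that line. Put $M=0$ if there is no such $k$. With probability at least $1-2e^{-n/8}$, the sum of $M$ over all lines is at most $4n$.*

**Proof.** The sum in the definition decreases in $k$. By (1) with $\theta=1$,
$$\mathbb P(M\ge k)=\mathbb P\Big(\sum\min\Big\{\frac{k\epsilon_{it}^2}{4n},1\Big\}\ge k\Big)\le e^{-k+(e-1)k/4}\le e^{-k/2}.$$
Hence $\mathbb Ee^{M/4}\le1+\sum_{k\ge1}(e^{k/4}-e^{(k-1)/4})e^{-k/2}\le2$. The rows are independent, so their total exceeds $4N\log2+n/2$ with probability at most $e^{-n/8}$. The same holds for the columns with $T$ in place of $N$. Finally, $4n\log2+n\le4n$. ∎

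## C. Proof of Theorem 3.3

In each part we draw $X$ at random. A lower bound on the average probability then holds for some fixed $X$. In parts (i) and (ii) we take $\sigma=1$.

(i) Fill the first $r$ rows of $X$ with independent uniform signs, and the other rows with zeros. Given $Y$, these signs are independent, and the sign of $Y_{it}$ is the most likely value of $X_{it}$. So the number of these cells with $\tilde X_{it}X_{it}\le0$ stochastically dominates a $\mathrm{Bin}(rT,\Phi(-1))$ variable, where $\Phi$ is the standard normal distribution function. Since $\Phi(-1)>0.15$, Hoeffding's inequality shows that this number is at least $rT/10$ with probability at least $1-e^{-rT/200}$. Each such cell has squared error at least one, and at most $rT/20$ of them are discarded.

(ii) Put
$$k=4m+1,\qquad g=\lfloor T/k\rfloor,\qquad h^2=g\{(1+N/9)^{1/k}-1\}.$$
Let $\epsilon_{it}=h(\Pi_{it}-h^{-2})$, where the $\Pi_{it}$ are independent Poisson variables with mean $h^{-2}$. These errors have mean zero and variance one.

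Under $\mathbb P_0$, let $X=0$. To define $\mathbb P_1$, fix $k$ disjoint groups of $g$ columns. Choose a uniform row $i$ and, independently, one uniform column from each group. Let $X$ equal $h$ in the resulting $k$ cells and zero elsewhere.

Under $\mathbb P_0$, the likelihood ratio of a fixed choice is the product of $h^2\Pi_{it}$ over its $k$ cells. Each factor has mean one and second moment $1+h^2$. Averaging over two independent choices gives
$$\chi^2(\mathbb P_1,\mathbb P_0)=\frac1N\Big\{\Big(1+\frac{h^2}g\Big)^k-1\Big\}=\frac19 .$$
So the laws of $Y$ under $\mathbb P_0$ and $\mathbb P_1$ have total variation distance at most $1/6$.

Put $a=kh^2/8$. Suppose that $\mathcal L_m(\tilde X)<a$ and $\mathcal L_m(\tilde X-X)<a$ for an $X$ drawn under $\mathbb P_1$. Outside the two discarded sets, the triangle inequality gives $(k-2m)h^2<4a=kh^2/2$, which is false. Hence
$$\mathbb P_0\{\mathcal L_m(\tilde X)\ge a\}+\mathbb P_1\{\mathcal L_m(\tilde X-X)\ge a\}\ge\mathbb P_0\{\mathcal L_m(\tilde X)\ge a\}+\mathbb P_1\{\mathcal L_m(\tilde X)<a\}\ge\tfrac56 .$$
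One of the two terms on the left is at least $5/12$. Since $kg\ge T/2$, the claim follows.

(iii) Put $h=N^{1/p}$ and $\pi=1/(2N)$. Let $\eta_i$ be uniform signs and $\beta_{it}$ Bernoulli$(\pi)$ variables, all independent. Set $Y_{it}=\eta_ih\beta_{it}$ and $X_{it}=\eta_ih\pi$. Given $X$, the errors are independent with mean zero, and $\mathbb E|\epsilon_{it}|^p\le2\pi h^p=1$.

Each row of $Y$ vanishes with probability $(1-\pi)^N\ge1/2$. Given $Y$, the signs $\eta_i$ of the vanishing rows are independent and uniform. For each such row, at least one value of $\eta_i$ makes $|\tilde X_{it}-X_{it}|\ge h\pi$ in at least $N/2$ cells. The number of rows in which this happens therefore dominates a $\mathrm{Bin}(N,1/4)$ variable. It is at least $N/5$ with probability at least $1-e^{-N/200}$. On this event,
$$\mathcal L_m(\tilde X-X)\ge(N^2/10-m)(h\pi)^2\ge N^{2/p}/80 .\qquad∎$$

## D. Proofs of Theorems 3.4 and 3.5

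**Proof of Theorem 3.4.** Put $\Delta=\hat X-X$ and $\eta^2=\mathcal L_m(\Delta)$, so that $\eta=O_p(\sigma\sqrt n)$ by Theorem 3.2. The discarded cells lie in a block $I\times J$ with $|I|,|J|\le m$. Let $Q$ be the projector complementary to $\hat P_L$. Since $Q\hat X=0$,
$$\|QU\Sigma(V_{J^c,\cdot})^\top\|_F=\|Q\Delta_{\cdot,J^c}\|_F\le\eta.\tag{10}$$

(a) The matrix $\Sigma(V_{J^c,\cdot})^\top$ has $r$th singular value at least $\lambda_L$. Hence $\|\hat P_L-P_L\|_F^2=2\|QU\|_F^2\le2\eta^2/\lambda_L^2$. Transposition gives the bound for $\hat P_F$.

(b) The matrix $V_{J^c,\cdot}$ has smallest singular value at least $\sqrt3/2$. So (10) gives $\|Q\Delta\|_F=\|QX\|_F\le2\eta$. With probability tending to one,
$$\|\hat P_L-P_L\|=\|QU\|\le2\eta/s_r(X)\le1/4 .$$
On this event, every $z$ in the range of $\hat P_L$ satisfies
$$\|z_I\|_2\le\|(P_Lz)_I\|_2+\tfrac14\|z\|_2\le\tfrac34\|z\|_2,$$
and therefore $\|z\|_2\le2\|z_{I^c}\|_2$. Applying this to the columns of $\hat P_L\Delta=\Delta-Q\Delta$ gives $\|\hat P_L\Delta\|_F\le2(\eta+2\eta)$. Thus $\|\Delta\|_F\le8\eta$. ∎

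**Proof of Theorem 3.5.** By Theorem 3.2, $\hat\rho_r=O_p(\sigma\sqrt n)$, so $\hat\rho_r\le b_n$ with probability tending to one.

For $k<r$, let $(Z,\Omega)$ be the pair chosen at rank $k$. Then $\rho(Z,\Omega)\le\sqrt r\,\hat\rho_k$. Delete either the columns or the rows that contain the $m$ discarded cells of $Z-X$. Since $\operatorname{rank}Z<r$, the Eckart–Young theorem gives the first inequality below. The second holds on the event of Theorem 3.1:
$$\max\{\lambda_L,\lambda_F\}^2\le\mathcal L_m(Z-X)\le Cr(\hat\rho_k^2+\sigma^2n).$$
By the conditions on $b_n$, we have $\hat\rho_k>b_n$ for all $k<r$ with probability tending to one. ∎
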